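# The Message Complexity of Event-Triggered Voltage Control on Linearized Networks Is Quadratic in the Number of Binding Limits, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event-triggered voltage control is attractive because buses whose voltage limits do not bind should have little to report. This paper determines how far that idea can be taken. We consider linearized power flows, network and inverter data that are known to all buses, and unknown loads. Injections may depend on the measurements only through broadcast messages. Suppose that $k$ of the $N$ buses are at a voltage limit at the optimum and that the measurements are $L$-bit numbers. We give a deterministic algorithm that finds the exact optimum with $\mathcal O(k^2(L+\log N))$ messages in total, without knowing $k$ and regardless of the conditioning of the problem. We also prove that the exponent 2 is optimal. On some radial networks every protocol needs $\Omega(k^2)$ messages, even with randomization, real-valued messages and unlimited time. The algorithm's computation is exponential in $k$. For radial networks we give a pseudo-polynomial variant, whose message bound also counts the nearly binding limits.

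## 1 INTRODUCTION

Inverters can keep the voltages of a distribution network within limits by adjusting their reactive power. A large class of purely local controllers can fail at this task [6, 8], so much effort has gone into controllers that communicate sparingly [15, 17]. Magnússon, Fischione and Li [16] proposed that communication be triggered by violations of the voltage limits, and asked which protocols are best suited to the problem. For their dual gradient method with zero triggering threshold, they proved that every bus strictly inside its limits at the optimum eventually falls silent. This suggests that the cost of coordination is governed by the number $k$ of binding buses, and not by the number $N$ of buses. However, their theorem does not bound the total number of messages, and all $N$ buses may speak even when $k=1$.

Other known bounds do not settle the matter. The quantized controller in [17] reaches accuracy $\epsilon$ in $\mathcal O(1/\epsilon^2)$ iterations, but every bus transmits in every iteration. The tradeoff studied in [12] concerns the number of communication links. Clarkson's algorithm [9], distributed constraint exchange [4, 18] and the communication bounds in [10, 19] are governed by the number of variables, or by the largest basis of any subproblem. Both can be of order $N$ here, however small $k$ is. Results on active set identification [7] guarantee that the binding limits are found after finitely many iterations, but do not bound that number in terms of $k$.

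We show that, for linearized power flows and commonly known network and inverter data, the worst-case number of messages is $k^2$ up to a logarithmic factor. The protocols considered are those in which injections respond to the broadcasts, as in [16].

- With $L$-bit measurements, $\mathcal O(k^2(L+\log N))$ messages suffice to reach the exact optimum on any network (Theorem 1). To our knowledge, this is the first bound for the problem that is polynomial in $k$, logarithmic in $N$ and free of condition numbers.
- There are radial networks with $\mathcal O(k^4)$ buses on which $\Omega(k^2)$ messages are necessary, even to reach an inverse polynomial accuracy (Theorem 2).
- On radial networks with bounded data and multipliers, the algorithm has a pseudo-polynomial implementation, if buses close to a limit are counted in $k$ (Theorem 3).

Since $k$ messages suffice when the binding buses are known, finding these buses is quadratically more expensive than hearing from them.

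Several of our tools come from complexity theory. The upper bound combines Littlestone's halving method [14] with the certificate argument of Aho, Ullman and Yannakakis [2]. Like Clarkson's algorithm, it uses the fact that any point cheaper than the optimum violates a binding constraint. The lower bound uses the cheat sheet idea of Aaronson, Ben-David and Kothari [1], which was carried over to communication complexity in [3]. It also uses an exchange argument in the style of the AND-OR bound of Jayram, Kumar and Sivakumar [11]. The main new step in the lower bound is a radial network whose optimality conditions realize such a problem while all but $\mathcal O(k)$ limits remain slack.

### 1.1 Notation

Sets are written in calligraphic letters, and $|\mathcal S|$ is the size of $\mathcal S$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning. We write $[z]_a^b$ for the point of $[a,b]$ nearest to $z$. The median of a list is its lower median.

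## 2 SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1 System Model

The network has a feeder bus $0$ and buses $1,\dots,N$. In the linearized branch flow model [5], the squared voltage magnitudes $v$ and the controlled reactive injections $q$ satisfy

$$v=Xq+d. \tag{1}$$

The vector $d$ collects the effect of the feeder voltage and of all uncontrolled injections. We call $w=Xq$ the *profile* of $q$.

In a radial network, define the *length* of a line as twice its reactance. Then $X_{ij}$ is the length of the common part of the paths from bus $0$ to $i$ and to $j$. Equivalently, $w_0=0$ and

$$w_i=w_{\operatorname{par}(i)}+\operatorname{len}(i)\,Q_i. \tag{2}$$

Here $\operatorname{par}(i)$ is the parent of $i$, $\operatorname{len}(i)$ is the length of the line between them, and $Q_i$ is the sum of $q$ over the subtree rooted at $i$.

### 2.2 Optimal Voltage Control

Let $\ell_i=\underline v_i-d_i$ and $u_i=\bar v_i-d_i$, where $[\underline v_i,\bar v_i]$ is the voltage range of bus $i$. The problem of [16] is

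$$\begin{aligned}\text{minimize}\quad & C(q)=\sum_{i=1}^N\Big(\frac{a_i}{2}q_i^2+b_iq_i\Big)\\ \text{subject to}\quad & \ell_i\le (Xq)_i\le u_i,\quad i=1,\dots,N,\\ & q\in\mathcal Q=\textstyle\prod_i[\underline q_i,\bar q_i],\end{aligned} \tag{3}$$

with $a_i>0$. A bus without an inverter has $\underline q_i=\bar q_i=0$. We assume that (3) is feasible, and denote its solution, profile and value by $q^*$, $w^*$ and $C^*$. For a set $\mathcal A$ of buses, $q^{\mathcal A}$ is the solution when only the voltage limits of $\mathcal A$ are kept.

For $\epsilon\ge0$ let

$$k_\epsilon=\big|\{i:\ \min(w_i^*-\ell_i,\ u_i-w_i^*)\le\epsilon\}\big|,\qquad k=k_0 .$$

The $k$ buses counted by $k_0$ are called *binding*.

The response of bus $i$ to a price $z$ is $\phi_i(z)=[(z-b_i)/a_i]_{\underline q_i}^{\bar q_i}$. By the Karush–Kuhn–Tucker conditions, a feasible $q$ with profile $w$ is optimal if and only if there is $\lambda\in\mathbb R^N$ such that, with $z=X^T\lambda$,

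$$q_i=\phi_i(z_i),\qquad \lambda_i>0\Rightarrow w_i=\ell_i,\qquad \lambda_i<0\Rightarrow w_i=u_i\qquad\text{for all }i. \tag{4}$$

We write $\lambda^*$ for such a multiplier. Each of our two upper bounds uses one of the following assumptions.

**ASSUMPTION 1 (FINITE RESOLUTION).** *Each $d_i$ belongs to a known set $\mathcal D_i$ of at most $2^L$ values, where $L\ge1$.*

If the values $d_i$ are obtained by rounding meter readings, then $q^*$ and $k$ refer to the rounded values.

**ASSUMPTION 2 (BOUNDED DATA).** *The network is radial, and units are chosen so that $X_{ii}\le1$ and $\mathcal Q\subseteq[-1,1]^N$. For a known $\Gamma\ge1$ we have $1/\Gamma\le a_i\le\Gamma$ and $|b_i|\le\Gamma$ for all $i$, and $\|\lambda^*\|_1\le\Gamma$ for some multiplier $\lambda^*$.*

### 2.3 Event-Triggered Protocols

All data in (1) and (3) except $d$ are known to every bus. Time is divided into slots $t=1,2,\dots$, which are assigned to the buses cyclically. The *history* records what was broadcast in each past slot and which slots were silent. In slot $t$ a *protocol* does the following.

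1. **Control.** The buses inject $q(t)\in\mathcal Q$, which is a function of the history.
2. **Measurement.** Each bus $i$ observes $(Xq(t))_i+d_i$.
3. **Communication.** The owner of the slot stays silent or broadcasts a message. Its action is a function of the history and of its own measurements.

All of these functions may depend on shared random bits. We count messages, and silence is free. Since $q(t)$ is known to all, bus $i$ learns $d_i$ from its first measurement and learns nothing more from later ones.

The broadcast algorithm of [16] is a protocol in this sense, for any step size and threshold and with or without acceleration. So is its variant with a system operator, because the operator's replies are functions of the messages sent by the buses.

**REMARK 1.** *The model makes two substantive choices. First, costs and inverter ratings are known to all, whereas [16] keeps them local. Registering them takes one message per inverter and need not be repeated when $d$ changes. Our upper bounds rely on this knowledge, and our lower bound holds in spite of it. Second, an injection cannot depend directly on a local measurement. Without some such rule, the buses could signal to each other through the voltages and no message would be counted. The lower bound therefore does not cover hybrid schemes with direct local feedback, such as [15].*

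## 3 ALGORITHM: EVENT-TRIGGERED CANDIDATE ELIMINATION

The buses maintain a common list of candidate operating points. A bus speaks when its limits rule out many of the cheap candidates. If no bus speaks, then the expensive candidates can be discarded. Thus both a message and the absence of one shorten the list.

A *catalogue* is a finite list of entries $e$, each with a profile $w(e)\in\mathbb R^N$ and a cost $c(e)\in\mathbb R$. The algorithm uses a catalogue $\mathcal K_\kappa$ for each guess $\kappa$ of $k$, and two tolerances $\tau,\epsilon\ge0$. Bus $i$ *rejects* $e$ if

$$w_i(e)\notin[\ell_i-\tau,\ u_i+\tau].$$

Let $\mathcal A$ be the set of buses that have spoken. A *poll* on a local event lasts $N$ slots. The first bus $i\notin\mathcal A$ at which the event holds broadcasts $d_i$ and joins $\mathcal A$. All other buses stay silent, so a poll costs at most one message.

---

**ETCE Algorithm: Event-Triggered Candidate Elimination**

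**STEP 1 Initialization.** The buses inject a fixed point of $\mathcal Q$, and each bus $i$ measures $d_i$. Set $\mathcal A=\emptyset$, $\kappa=1$ and $\tilde w=0$.

**STEP 2 Verification.** Poll on the event $(Xq^{\mathcal A})_i\notin[\ell_i,u_i]$. If the poll is silent, inject $q^{\mathcal A}$ and stop.

**STEP 3 Elimination.** Let $\mathcal S$ consist of the entries of $\mathcal K_\kappa$ that no bus in $\mathcal A$ rejects. Repeat the following while $\mathcal S\ne\emptyset$.

- Let $\theta$ be the median cost in $\mathcal S$, and let $\mathcal H=\{e\in\mathcal S: c(e)\le\theta\}$.
- Poll on the event that bus $i$ rejects at least $|\mathcal H|/(2\kappa)$ entries of $\mathcal H$.
- If a bus speaks, delete from $\mathcal S$ the entries that it rejects.
- Otherwise, set $\tilde w$ to the coordinatewise median of the profiles in $\mathcal H$, and delete from $\mathcal S$ the entries with $c(e)\ge\theta$.

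**STEP 4 Collection.** Poll $\kappa$ times on the event that $\tilde w_i\le\ell_i+\epsilon/2$ or $\tilde w_i\ge u_i-\epsilon/2$.

**STEP 5** Double $\kappa$ and return to **STEP 2**.

---

The sets $\mathcal A$, $\mathcal S$ and $\mathcal H$ and the vector $\tilde w$ are determined by the history, so each bus can compute them and evaluate its own trigger. No bus speaks twice. The injections change only once after initialization, when the optimum has been verified.

Under Assumption 1 we use $\tau=\epsilon=0$ and the following *exact catalogue*. Take any set $\mathcal J$ of at most $\kappa$ buses and any hypothetical values $d_j\in\mathcal D_j$, $j\in\mathcal J$. Solve (3) with only the resulting limits. If this problem is feasible, with solution $q^e$, then $\mathcal K_\kappa$ gets an entry $e$ with $w(e)=Xq^e$ and $c(e)=C(q^e)$. Hence

$$|\mathcal K_\kappa|\le(1+N2^L)^\kappa. \tag{5}$$

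## 4 MAIN COMMUNICATION RESULTS

Section 4.1 gives the upper and lower bounds. Section 4.2 reduces the computation on radial networks.

### 4.1 Main Results

**THEOREM 1 (UPPER BOUND).** *Let $X$ be any real $N\times N$ matrix, let Problem (3) be feasible, and let Assumption 1 hold. Then the ETCE Algorithm with the exact catalogue stops at $q^*$. It sends at most*

$$\min\big\{N,\ 21k^2(L+1+\log_2N)\big\}$$

*messages of $L$ bits each, and makes at most $1+21k^2(L+1+\log_2N)$ polls.*

PROOF. See Section 5.2. □

The bound does not involve the reactances, the costs or the size of the multipliers. It also needs no nondegeneracy condition. Since $X$ is arbitrary, it covers linear models of meshed and multiphase networks.

For comparison, consider a line network with a single inverter, at bus 1. This inverter shifts all voltages equally. If all buses start below a common lower limit by different amounts, and the upper limits are slack, then $k=1$. The algorithm of [16] with zero threshold makes all $N$ buses broadcast in its first iteration. A deterministic scheme in which buses speak only on request must also ask all $N$ buses in the worst case, since any one of them could be the lowest. Theorem 1 gives $\mathcal O(L+\log N)$ messages on every instance with bounded $k$.

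One might hope that each binding bus needs to cause only a polylogarithmic number of messages. This is impossible, even on radial networks.

**THEOREM 2 (LOWER BOUND).** *For every integer $n\ge2$ there are a radial network with $N\le7n^4$ buses and common voltage range $[0.95^2,1.05^2]$, a family of vectors $d$, and positive numbers $\Gamma$ and $\epsilon$, with $\Gamma$ and $1/\epsilon$ polynomially bounded in $n$, such that the following hold.*

*a) For each $d$ in the family, Problem (3) is feasible, Assumption 1 holds with $L=1$, Assumption 2 holds, and $k\le k_\epsilon\le8n$.*

*b) Suppose that for each $d$ in the family, with probability at least $2/3$, a protocol as in Section 2.3 sends at most $m$ messages and achieves*

$$\limsup_{t\to\infty}\|q(t)-q^*\|_\infty\le\epsilon .$$

*Then $m\ge n^2/44$.*

PROOF. See Section 5.3. □

The theorem places no restriction on the content of a message, on the information carried by its timing, or on computation. In particular, it applies to every tuning of the algorithms in [16]. By part a), the difficulty is not caused by many nearly binding limits, since only $8n$ buses are within $\epsilon$ of a limit. On this family Theorem 1 gives $\mathcal O(n^2\log n)$ messages, so the two bounds differ by one logarithm.

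### 4.2 Improved Computation

The exact catalogue is exponentially large in $\kappa$. On a radial network it can be replaced by a catalogue of rounded multipliers, whose entries can be counted without being listed.

**THEOREM 3 (RADIAL NETWORKS).** *Let Problem (3) be feasible, let Assumption 2 hold, and choose $\epsilon\in(0,1]$. Then the ETCE Algorithm with the rounded catalogue of Section 5.4 stops at $q^*$ after*

$$\mathcal O\big(k_\epsilon^2\log(2N\Gamma/\epsilon)\big)$$

*messages, each containing one value $d_i$. For rational data, the computation at each bus is polynomial in $N$, $\Gamma$, $1/\epsilon$ and the bit length of the data.*

PROOF. See Section 5.4. □

The result is still the exact optimum. The parameter $\epsilon$ only trades computation against the number of buses counted in the bound. The instances of Theorem 2 have polynomially bounded $\Gamma$ and $1/\epsilon$, so on them a polynomial-time protocol meets the lower bound up to a logarithm.

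## 5 COMMUNICATION ANALYSIS

Section 5.1 contains three lemmas shared by the two upper bounds. Sections 5.2, 5.3 and 5.4 prove Theorems 1, 2 and 3.

### 5.1 Duality and Elimination

Let $a_{\min}=\min_ia_i$. A cheap point that respects the binding limits must be close to the optimum.

**LEMMA 1.** *Let $\delta\ge0$. If $q\in\mathcal Q$ and $(Xq)_i\in[\ell_i-\delta,u_i+\delta]$ at every binding bus $i$, then*

$$\frac{a_{\min}}2\|q-q^*\|^2\le C(q)-C^*+\delta\|\lambda^*\|_1 .$$

*In particular, $q^{\mathcal A}=q^*$ whenever $\mathcal A$ contains all binding buses.*

PROOF. By (4), $q^*$ minimizes the $a_{\min}$-strongly convex function $C(q)-\lambda^{*T}Xq$ over $\mathcal Q$. Therefore

$$\frac{a_{\min}}2\|q-q^*\|^2\le C(q)-C^*-\lambda^{*T}(Xq-w^*).$$

The sign conditions in (4) give $\lambda_i^*((Xq)_i-w_i^*)\ge-\delta|\lambda_i^*|$ for every $i$, which proves the inequality. For the last claim, take $\delta=0$ and use $C(q^{\mathcal A})\le C^*$. □

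**LEMMA 2.** *Consider one execution of Step 3.*

*a) It makes at most $1+4\kappa\ln|\mathcal K_\kappa|$ polls.*

*b) Suppose that $\kappa\ge k$ and that some $e^*\in\mathcal K_\kappa$ satisfies*

$$\|w(e^*)-w^*\|_\infty\le\tau,\qquad c(e^*)\le C^*+\tau. \tag{6}$$

*Then the final $\tilde w$ is the coordinatewise median of the profiles in a set $\mathcal H$ with two properties. All entries of $\mathcal H$ cost at most $C^*+\tau$, and more than half of them are rejected by no binding bus.*

PROOF. a) We have $|\mathcal H|\ge|\mathcal S|/2$, so a message deletes at least $|\mathcal S|/(4\kappa)$ entries. A silent poll deletes at least half of $\mathcal S$. After $j$ polls we thus have $|\mathcal S|\le|\mathcal K_\kappa|\exp(-j/(4\kappa))$.

b) No bus rejects $e^*$, because $w^*$ satisfies all limits. Since $\mathcal S$ ends empty, $e^*$ is deleted by a silent poll, and at that poll $\theta\le c(e^*)$. Later values of $\theta$ are smaller. Hence $\theta\le C^*+\tau$ at the last silent poll, which is the one that sets the final $\tilde w$.

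At that poll, the buses in $\mathcal A$ reject no entry of $\mathcal H$, and every other bus rejects fewer than $|\mathcal H|/(2\kappa)$ entries. There are at most $\kappa$ binding buses, so together they reject fewer than half of the entries. □

**LEMMA 3.** *Suppose that $|\mathcal K_\kappa|\le V^\kappa$ for all $\kappa$. Suppose also that Step 3 ends with $\|\tilde w-w^*\|_\infty\le\epsilon/2$ whenever $\kappa\ge k$. Then the algorithm stops at $q^*$. Before its final, silent poll, it makes at most*

$$12k_\epsilon+\tfrac{64}{3}k_\epsilon^2\ln V$$

*polls.*

PROOF. If Step 2 is silent, then $q^{\mathcal A}$ is feasible for (3) and optimal for a relaxation of (3), so it equals $q^*$. If $k_\epsilon=0$, then the first poll is silent by Lemma 1.

Let $k_\epsilon\ge1$, and suppose that Step 4 is reached with $\kappa\ge k_\epsilon$. Its event holds at every binding bus, and it holds only at buses counted by $k_\epsilon$. After the $\kappa$ polls, $\mathcal A$ therefore contains all binding buses. By Lemma 1, the next execution of Step 2 is silent.

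It follows that Steps 3 and 4 are executed only for powers of two $\kappa<2k_\epsilon$. Over these values, $\sum\kappa\le4k_\epsilon$ and $\sum\kappa^2\le16k_\epsilon^2/3$. By Lemma 2a), one pass through Steps 2–4 makes at most $2+\kappa+4\kappa^2\ln V\le3\kappa+4\kappa^2\ln V$ polls. Summing gives the result. □

### 5.2 Proof of Theorem 1

Let $\kappa\ge k$. The binding buses and their true values $d_i$ define an entry of the exact catalogue. By Lemma 1 its solution is $q^*$, so (6) holds with $\tau=0$.

Consider the set $\mathcal H$ of Lemma 2b). More than half of its entries satisfy all binding limits and have $C(q^e)\le C^*$. For these entries, Lemma 1 with $\delta=0$ gives $q^e=q^*$. Hence $\tilde w=w^*$.

By (5), Lemma 3 applies with $\epsilon=0$ and $V=1+N2^L$. Put $L'=L+1+\log_2N\ge2$. Then $\ln V\le L'\ln2$, and

$$12k+\tfrac{64}{3}k^2\ln V\le6k^2L'+15k^2L'=21k^2L'.$$

Each poll costs at most one message, and no bus speaks twice. □

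### 5.3 Proof of Theorem 2

We first build a network whose optimum encodes a hidden integer $s$. We then show that few messages reveal little about $s$.

**The network.** We work in convenient units and rescale afterwards. Set

$$M=n^2,\quad G=20nM^2,\quad D=40nG,\quad K_1=50M,\quad K_2=2K_1DM,\quad \beta=2/K_2,$$

and let $\pi_j=20j-40M$ for $j=0,\dots,M-1$.

A trunk bus $T$ carries $2n$ *laterals*, indexed by $(r,h)\in\{0,1\}\times\{0,\dots,n-1\}$. Each lateral has a source $S$, a hub $H$ and $n$ *gates*. Each gate has buses $E,F,A,B$ and leaves $P_j,P_j'$ for $j=0,\dots,M-1$. Thus $N=1+4n+8n^2+4n^4\le7n^4$.

Table 1 gives the data. The marginal cost of an inverter increases linearly across the stated interval as its injection crosses its range. This determines $a_i>0$ and $b_i$. An inverter is at its lower limit at prices below the interval, and at its upper limit at prices above it. Buses without an inverter have $a_i=1$ and $b_i=0$.

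**Table 1: The network of Theorem 2, before rescaling.**

| Bus | Parent | Line length | Injection range | Marginal cost | Limit |
|---|---|---|---|---|---|
| $T$ | $0$ | $1$ | $[-D(2M+2),\,D(M-2)]$ | $[0,60M]$ | $w_T\ge0$ |
| $S$ | $T$ | $K_1$ | $[-G,\,D(1+hn^r)]$ | $[-1,1]$ | none |
| $H$ | $S$ | $K_1$ | $\{0\}$ | – | none |
| $E$ | $H$ | $1$ | $\{0\}$ | – | none |
| $P_j$ | $E$ | $1$ | $[0,8M]$ | $[\pi_j+4,\pi_j+5]$ | $w_{P_j}\ge-8j+3+3\beta$ |
| $F$ | $E$ | $1$ | $\{0\}$ | – | none |
| $P_j'$ | $F$ | $1$ | $[0,8]$ | $[\pi_j+4,\pi_j+5]$ | none |
| $A$ | $F$ | $K_2$ | $\{0\}$ | – | $w_A\le-2$ |
| $B$ | $A$ | $K_2$ | $[-1,0]$ | $[-60M,-50M]$ | $w_B\ge-4$ |

The limit at $T$ is always imposed. Each bus of type $A$, $B$ or $P_j$ holds one private bit, and its limit is imposed only if that bit is 1. A gate is *closed* if the bits of its buses $A$ and $B$ are both 1.

A bit vector is *admissible with address* $s=h_0+nh_1$, where $h_0,h_1\in\{0,\dots,n-1\}$, if the following hold.

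- The laterals $(0,h_0)$ and $(1,h_1)$ have no closed gate. We call them *open*.
- Every other lateral has exactly one closed gate, and we call it *blocked*. In a blocked lateral, the bit of $P_s$ is 1 in the closed gate and 0 in the other gates.

The mechanism is as follows. The limit at $T$ makes reactive power valuable, so every source would like to run at full output. A closed gate prevents this by capping the hub voltage. The two open laterals do run at full output, and their capacities set a price at $T$ that encodes $s$. At this price the limit at $P_s$ becomes active in each closed gate. It raises the voltage in that gate slightly, so the other gates of the lateral stay clear of their limits.

**LEMMA 4.** *For every admissible bit vector with address $s$, the problem is feasible and*

$$|q_T^*+D(s+2)|\le D/20. \tag{7}$$

*At most $8n$ limits bind, and every other imposed limit has slack at least 1. There is a multiplier $\lambda^*$ whose norm is polynomially bounded in $n$.*

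PROOF. See Appendix A. □

**Proof of part a).** Let $\rho$ be the largest absolute injection limit, and let $W=2N\rho\max_iX_{ii}$. All profiles of points in $\mathcal Q$, and all thresholds in Table 1, are at most $W/2$ in absolute value. Complete each imposed one-sided limit to an interval of length $2W$, and give every other bus the interval $[-W,W]$. The added limits have slack at least $W/2$ throughout $\mathcal Q$, so Lemma 4 remains valid.

Now divide the injections by $\rho$ and the profiles by $10W$, keeping the values of the cost. This multiplies every line length by $\rho/(10W)$. We obtain $X_{ii}\le1$, $\mathcal Q\subseteq[-1,1]^N$ and $u_i-\ell_i=0.2=1.05^2-0.95^2$. The choice $d_i=0.95^2-\ell_i$ gives the common voltage range, and $d_i$ depends only on the bit of bus $i$. These vectors $d$ do arise from real power injections $p$. Indeed, if the resistances equal the reactances, then $d=Xp+v_0\mathbf 1$, and $X$ is invertible.

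All of $a_i$, $1/a_i$, $|b_i|$, $\|\lambda^*\|_1$ and $W$ are polynomially bounded in $n$. Hence Assumption 2 holds with a polynomially bounded $\Gamma$. The nonbinding limits now have slack at least $1/(10W)$. With $\epsilon=1/(20W)$ we get $k_\epsilon\le8n$. This proves a) for the family of admissible bit vectors.

**Exposed bits.** Consider a deterministic protocol that sends at most $m$ messages on every bit vector, admissible or not. The action of a bus in its slot depends only on the history and on its bit. Say that a bit is *exposed* on input $\xi$ if, in some slot of its bus, its two values prescribe different actions given the history so far.

**LEMMA 5.** *a) If $\xi'$ agrees with $\xi$ on all bits exposed on $\xi$, then the two inputs have the same history and the same exposed bits. In particular, flipping a bit does not change whether that bit is exposed.*

*b) If some bits are independent and uniform and all others are fixed, then the expected number of exposed uniform bits is at most $2m$.*

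PROOF. The histories in a) agree by induction over the slots, and the history determines which bits are exposed. Hence an unexposed bit remains unexposed when it is flipped. Applying this to both values of the bit gives the second claim.

The same induction shows that the inputs producing a given finite history are exactly those with the given values of the bits exposed so far. So a uniform bit is still uniform, conditionally on the history, at the start of the slot in which it is first exposed. At least one of its two values leads to a message in that slot. Summing over the slots, the expected number of messages is at least half the expected number of exposed uniform bits. □

**Proof of part b).** Draw a bit vector $\xi$ as follows, with all choices independent.

- In each lateral, choose one gate uniformly and close it.
- In every other gate, choose one of $A$ and $B$ uniformly. Give it a uniform bit, and give the other one the bit 0.
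- Give every leaf $P_j$ a uniform bit.

Independently of $\xi$, draw $s=h_0+nh_1$ uniformly from $\{0,\dots,n^2-1\}$. Form $\xi'$ from $\xi$ by two changes. In the laterals $(0,h_0)$ and $(1,h_1)$, set the $A$ and $B$ bits of the closed gate to 0. In every other lateral, set the bit of $P_s$ to 1 in the closed gate and to 0 in the remaining gates. Then $\xi'$ is admissible with address $s$.

Take a protocol as in the theorem. By averaging, we can fix its random bits so that it succeeds on $\xi'$ with probability at least $2/3$. Extend it arbitrarily to histories on which it is undefined, and silence all buses after $m$ messages. Successful runs are unaffected, and Lemma 5 now applies. We bound the probability that a bit changed in forming $\xi'$ is exposed on $\xi$.

*The leaves.* Apply Lemma 5b) conditionally on the closed gates and on the choices between $A$ and $B$. The expected number of exposed leaf bits is at most $2m$. Since $s$ is uniform and independent of $\xi$,

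$$\Pr[\text{the bit of some leaf }P_s\text{ is exposed on }\xi]\le2m/n^2. \tag{8}$$

*The closed gates.* Call a gate exposed if its $A$ bit or its $B$ bit is exposed. Fix a lateral. Let $J$ be its closed gate, and let $g$ be uniform among its other $n-1$ gates. Let $\alpha$ be the probability that the uniform one of the $A$ and $B$ bits of $g$ is exposed on $\xi$. By Lemma 5b), the sum of $\alpha$ over all laterals is at most $2m/(n-1)$.

Define three inputs that agree with $\xi$ except possibly in the $A$ and $B$ bits of $J$ and $g$:

| Input | Bits of $J$ | Bits of $g$ |
|---|---|---|
| $\xi^{J}$ | 11 | 00 |
| $\xi^{Jg}$ | 11 | 11 |
| $\xi^{g}$ | 00 | 11 |

The input $\xi$ differs from $\xi^J$ at most in the uniform bit of $g$. By Lemma 5a), that bit is exposed on $\xi$ exactly when it is exposed on $\xi^J$. Given $g$ and $\xi^J$, it is equally likely to be the $A$ bit or the $B$ bit. Hence

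$$\Pr[g\text{ is exposed on }\xi^J]\le2\alpha .$$

The joint distribution of $J$, $g$ and all remaining bits is unchanged when $J$ and $g$ are interchanged. Therefore also

$$\Pr[J\text{ is exposed on }\xi^g]\le2\alpha .$$

Suppose that neither event occurs. By Lemma 5a), the inputs $\xi$, $\xi^J$ and $\xi^{Jg}$ have the same history, and so do $\xi^{Jg}$ and $\xi^g$. Since $J$ is not exposed on $\xi^g$, it is not exposed on $\xi$. Thus $J$ is exposed on $\xi$ with probability at most $4\alpha$.

Each lateral is opened with probability $1/n$, independently of $\xi$. It follows that

$$\Pr[\text{the closed gate of an opened lateral is exposed on }\xi]\le\frac{8m}{n(n-1)}\le\frac{16m}{n^2}. \tag{9}$$

*Conclusion.* By (8), (9) and Lemma 5a), the histories on $\xi$ and $\xi'$ differ with probability at most $18m/n^2$.

A history determines the sequence $q_T(t)$. In the units of Table 1, there is at most one integer $\hat s$ with

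$$\limsup_{t\to\infty}|q_T(t)+D(\hat s+2)|<D/2 .$$

In these units, the permitted error in an injection is $\epsilon\rho\le1$. By (7), a successful run on $\xi'$ therefore has $\hat s=s$. On the other hand, the history on $\xi$ is independent of $s$, so it has $\hat s=s$ with probability at most $1/n^2$. Consequently

$$\frac23\le\frac{1+18m}{n^2}.$$

For $n\ge2$ this gives $m\ge5n^2/216\ge n^2/44$. □

### 5.4 Proof of Theorem 3

**The rounded catalogue.** Set

$$\eta=\frac1{\lceil256N^3\Gamma^5/\epsilon^2\rceil},\qquad \tau=4N^2\Gamma^3\eta\le\frac{\epsilon^2}{64N\Gamma^2}.$$

Round every line length down to a multiple of $\eta$, and let $\hat X$ be the resulting matrix. Then $0\le\hat X_{ij}\le X_{ij}\le1$ and $X_{ij}-\hat X_{ij}\le N\eta$.

The entries of $\mathcal K_\kappa$ are the vectors $\lambda\in(\eta\mathbb Z)^N$ with $\|\lambda\|_\infty\le\Gamma$ and at most $\kappa$ nonzero coordinates. Thus $|\mathcal K_\kappa|\le V^\kappa$ with $V=1+2N\Gamma/\eta$.

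For an entry $\lambda$, let $q_i^\lambda=\phi_i((\hat X\lambda)_i)$. Let $\hat q_i$ and $\hat c_i$ be $q_i^\lambda$ and its cost at bus $i$, each rounded down to a multiple of $\eta$. Define $w(\lambda)=\hat X\hat q$ and $c(\lambda)=\sum_i\hat c_i$. Then

$$\|w(\lambda)-Xq^\lambda\|_\infty\le2N^2\eta\le\tau,\qquad 0\le C(q^\lambda)-c(\lambda)\le N\eta\le\tau. \tag{10}$$

**Messages.** Let $\kappa\ge k$. Round $\lambda^*$ toward zero to obtain an entry $\lambda^\circ\in\mathcal K_\kappa$. We have

$$\|\hat X\lambda^\circ-X\lambda^*\|_\infty\le N\eta+N\eta\Gamma\le2N\Gamma\eta .$$

Each $\phi_i$ is $\Gamma$-Lipschitz, so $\|q^{\lambda^\circ}-q^*\|_\infty\le2N\Gamma^2\eta$. The cost at each bus is $2\Gamma$-Lipschitz on $[-1,1]$. Together with (10), this gives

$$\|w(\lambda^\circ)-w^*\|_\infty\le2N^2\eta+2N^2\Gamma^2\eta\le\tau,\qquad c(\lambda^\circ)\le C^*+4N^2\Gamma^3\eta=C^*+\tau .$$

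So (6) holds, and Lemma 2b) applies.

Let $\lambda\in\mathcal H$ be rejected by no binding bus. By (10), $q^\lambda$ violates the limits of the binding buses by at most $2\tau$, and $C(q^\lambda)\le C^*+2\tau$. Lemma 1 gives $\|q^\lambda-q^*\|^2\le8\Gamma^2\tau$. Each row of $X$ has norm at most $\sqrt N$, so

$$\|w(\lambda)-w^*\|_\infty\le\tau+\Gamma\sqrt{8N\tau}\le4\Gamma\sqrt{N\tau}\le\epsilon/2 .$$

This holds for more than half of $\mathcal H$, and hence for the coordinatewise median $\tilde w$. Since $\ln V=\mathcal O(\log(2N\Gamma/\epsilon))$, Lemma 3 proves the message bound.

**Computation.** Step 2 solves a convex quadratic program, which can be done exactly in polynomial time [13]. Consider Step 3. The numbers $w_i(\lambda)$ and $c(\lambda)$ are multiples of $\eta^2$ of polynomially bounded size. The sets $\mathcal S$ and $\mathcal H$ are each described by an interval for every $w_i(\lambda)$ and an interval for $c(\lambda)$. All medians and triggers can therefore be obtained from polynomially many counts of the entries that satisfy such interval conditions.

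We count by dynamic programming on the tree. Let $z=\hat X\lambda$ and $w=\hat X\hat q$. For a bus $i$, let $\Lambda_i$, $Q_i$ and $c_i$ be the sums of $\lambda$, $\hat q$ and $\hat c$ over its subtree. Let $\nu_i$ be the number of nonzero multipliers in that subtree. By (2), a child $j$ of $i$, joined by a line of rounded length $K$, has

$$z_j=z_i+K\Lambda_j,\qquad w_j=w_i+KQ_j. \tag{11}$$

Thus $z_i$, $w_i$ and the multipliers in the subtree determine all prices, injections and profile values in the subtree.

For each tuple $(z_i,w_i,\Lambda_i,Q_i,c_i,\nu_i)$, store the number of assignments of multipliers to the subtree that give these sums and satisfy the interval conditions there. To compute the table of $i$, fix $(z_i,w_i)$. By (11), the table of each child gives a count for each value of its four sums. Convolve these counts over the children, one child at a time. Then add the contribution of bus $i$ for each value of $\lambda_i$, and check the condition on $w_i$.

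At the feeder bus, set $z_0=w_0=0$ and combine the children in the same way. Sum the counts over $\nu_0\le\kappa$ and over the permitted total costs. Every index that can occur for a catalogue entry lies on a grid of polynomial size, and every count has polynomially many bits. Finally, $\kappa<2N$ whenever Step 3 is executed, so the number of polls is polynomial as well. □

## 6 CONCLUSIONS

For linearized networks with commonly known network and inverter data, and injections that respond to broadcasts, the worst-case number of messages for optimal voltage control is quadratic in the number of binding limits, up to a logarithmic factor. The size of the network enters the upper bound only through that logarithm, and no choice of triggering rule can lower the exponent.

These are results about fundamental limits. The polynomial in Theorem 3 has high degree, and the networks in Theorem 2 have reactances and ratings that differ by large polynomial factors. We leave open whether the logarithmic gap can be closed, whether networks with comparable lines and inverters need only about $k$ messages, and what is possible with private costs or nonlinear power flows.

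## A PROOF OF LEMMA 4

We exhibit a feasible $q$ and a multiplier $\lambda$ that satisfy (4). Profiles are computed from (2). Prices are computed from the same recursion, with $\lambda$ in place of $q$. We will choose $q_T$ so that $w_T=0$. Note that $M\ge4$ and $0<3\beta\le1$.

**Injections in a blocked lateral.** In every gate, put $P_j$ and $P_j'$ at their upper limits for $j<s$ and at zero for $j\ge s$, and put $q_B=0$. Make two exceptions in the closed gate:

$$q_{P_s}=3+2\beta,\qquad q_B=-\beta .$$

Then $Q_H=n(8M+8)s+3+\beta\in[0,8nM^2]$. Let $\omega=-(8M+16)s-3$, and set $q_S=\omega/K_1-2Q_H$. Since $-M\le\omega/K_1\le0$, both $q_S$ and $Q_S=q_S+Q_H$ lie in $[-G,0]$. We get $w_H=K_1(q_S+2Q_H)=\omega$, and the following values in the gates.

| | $w_E$ | $w_F$ | $w_A$ | $w_B$ |
|---|---|---|---|---|
| Closed gate | $-8s+\beta$ | $0$ | $-2$ | $-4$ |
| Other gates | $-8s-3$ | $-3$ | $-3$ | $-3$ |

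In the closed gate, the limits at $A$, $B$ and $P_s$ hold with equality. In the other gates, any limit at $A$ or $B$ has slack 1, and no limit is imposed at $P_s$. The remaining leaves have slack at least 1 in every gate, whatever their bits:

- For $j>s$, we have $w_{P_j}\ge-8s-3$, and the lower limit is at most $-8s-4$.
- For $j<s$, we have $w_{P_j}\ge-8s-3+8M\ge5$, and the lower limit is at most $4$.

**Injections in an open lateral.** Let $U\le DM$ be the upper injection limit of the source. Let $\bar Q=8M(M+1)\le10M^2$, and let $\nu\le n$ be the number of gates whose $A$ bit is 1. In these $\nu$ gates set $q_B=-y$, where

$$y=\frac{K_1(U+2n\bar Q)+\bar Q+8M+2}{K_2+2+2\nu K_1}.$$

Put every other inverter of the lateral at its upper limit. The numerator is at most $K_1(DM+G)+G\le K_2$, so $0<y\le1$.

We have $Q_H=n\bar Q-\nu y\in[0,G]$ and $w_H=K_1(U+2Q_H)\ge0$. In each of the $\nu$ gates, the choice of $y$ gives

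$$w_A=w_H+(\bar Q-y)+(8M-y)-K_2y=-2 .$$

These gates have no limit at $B$, because they are not closed. The other gates have no limit at $A$, and have $w_B\ge0$. In all gates $w_{P_j}\ge8M$. So exactly $\nu$ limits bind, and all others have slack at least 1.

**The trunk.** Set $q_T=-\sum Q_S$, where the sum is over all laterals. Then $w_T=0$. The upper injection limits of the two open sources add up to $D(s+2)$. Apart from these, each of the $2n$ laterals contributes at most $G$ in absolute value. Hence

$$|q_T+D(s+2)|\le2nG=D/20,$$

which is (7). On $[0,60M]$ we have $\phi_T(\sigma)=D(\sigma/20-2M-2)$. Thus $q_T=\phi_T(\sigma)$ for a price $\sigma$ with

$$|\sigma+\pi_s|\le1,\qquad 20M\le\sigma\le40M+1. \tag{12}$$

The point $q$ is feasible, and at most $1+3(2n-2)+2n\le8n$ limits bind. It remains to find the multipliers. We will choose $\lambda_T$ so that $z_T=\sigma$. All multipliers not specified below are zero.

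**Multipliers in a blocked lateral.** Let $z_S\in[-1,1]$ be the marginal cost of the source at its injection. Define $z_{P_s}\in[\pi_s+4,\pi_s+5]$ and $z_B\in[-60M,-50M]$ in the same way for the closed gate. Using (12), define in turn

$$\begin{aligned} f&=(\sigma-z_S)/K_1\in(0,1],\\ z_H&=z_S-K_1f=2z_S-\sigma\in[\pi_s-3,\ \pi_s+3],\\ z_E&=z_H-f\in[\pi_s-4,\ \pi_s+3],\\ \lambda_{P_s}&=z_{P_s}-z_E\in[1,9],\\ f'&=f+\lambda_{P_s}\in[1,10],\\ z_F&=z_E-f'\in[\pi_s-14,\ \pi_s+2],\\ \lambda_B&=f'+(z_B-z_F)/K_2,\\ \lambda_A&=-f'-\lambda_B . \end{aligned}$$

Since $z_F<0$, we have $\lambda_B\ge1-60M/K_2>0$, and hence $\lambda_A<0$. All three multipliers have the signs required by (4).

The multipliers sum to $-f'$ over the subtree of $F$, and to $-f$ over the closed gate. The price recursion therefore gives the stated values of $z_S$, $z_H$, $z_E$, $z_{P_s}$ and $z_F$. It also gives $z_A=z_F-K_2f'$, and then the price $z_A+K_2\lambda_B=z_B$ at $B$. So the source and the buses $P_s$ and $B$ of the closed gate satisfy $q_i=\phi_i(z_i)$.

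Every other leaf $P_j$ or $P_j'$ has price $z_E$, $z_F$ or $z_H$. All three lie in $[\pi_s-15,\pi_s+4]$. Such a price is at least $\pi_j+5$ for $j<s$ and at most $\pi_j+4$ for $j\ge s$, so the leaf responds with its assigned injection. In the other gates, $B$ has price $z_H>-50M$ and responds with $0$.

**Multipliers in an open lateral.** Let $z_B\in[-60M,-50M]$ be the marginal cost of $B$ at $-y$. In each of the $\nu$ gates set $\lambda_A=-\mu$, where

$$\mu=\frac{\sigma-z_B}{K_2+2+2\nu K_1}\in\Big(0,\ \frac{101M}{K_2}\Big].$$

The price at $A$ and $B$ in these gates is then $\sigma-(2\nu K_1+2+K_2)\mu=z_B$. Every other bus of the lateral has price at least

$$\sigma-(2\nu K_1+2)\mu\ge\sigma-\frac{152n}{D}\ge1 .$$

So every other inverter responds with its upper limit, as required.

**The multiplier at the trunk.** The multipliers in each lateral have a nonpositive sum, namely $-f$ or $-\nu\mu$. Hence $\lambda_T=\sigma-\sum_{i\ne T}\lambda_i$ is positive. It gives $z_T=\sigma$, and its sign agrees with the binding lower limit at $T$.

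All conditions in (4) hold, so $q=q^*$. The formulas above bound every multiplier by a polynomial in $n$. □
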